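\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\tr}{\operatorname{trace}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\F}{\mathbb F}
\newcommand{\bS}{\mathbb S}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cL}{\mathcal L}

\title[On a Wishart integral]{On a Wishart integral\\ over the cone of state covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Wishart integral gives the Laplace transform of a power of the determinant over the positive definite matrices, and much of exact multivariate statistics rests on it. We show that it has an exact counterpart on the cone of stationary state covariances of any stable, reachable linear system, real or complex, whose input matrix has full column rank. Block-Toeplitz matrices are a special case. The weight is a ratio of powers of two determinants, and the value of the integral is read off from the generalized Fej\'er-Riesz factorization of Georgiou and Lindquist. Under the resulting probability law, the least prediction error and the excess prediction error are independent Wishart matrices. We also find all real exponents for which this value is the Laplace transform of a positive measure on the cone, which extends a theorem of Gindikin. Along the way we compute weighted volumes of the sublevel sets of a linear-quadratic cost, and we show that the characteristic function of the cone is algebraic if the data are complex or the number of inputs is even.
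\end{abstract}

\maketitle

\section{Introduction}

Let $\F$ be $\mathbb R$ or $\mathbb C$, and let $\beta=\dim_{\mathbb R}\F$. Write $\bS^n$ for the Hermitian $n\times n$ matrices over $\F$, with Lebesgue measure in the entries on and above the diagonal. The integral of Wishart, Ingham and Siegel \cite[Chapter VII]{FK} is
\begin{equation}\label{eq:classical}
\int_{R>0}e^{-\tr(\Omega R)}(\det R)^{s-d_n}\,dR=\Gamma_n(s)\,(\det\Omega)^{-s},
\end{equation}
valid for $\Omega>0$ and $s>\beta(n-1)/2$, where
\[
d_n:=1+\frac{\beta(n-1)}2,\qquad \Gamma_n(s):=\pi^{\beta n(n-1)/4}\prod_{j=0}^{n-1}\Gamma\Big(s-\frac{\beta j}2\Big).
\]
Gindikin \cite{Gindikin} proved that $(\det\Omega)^{-s}$ is the Laplace transform of a positive measure exactly when $s$ lies in
\[
\mathcal W_n:=\Big\{0,\frac\beta2,\ldots,\frac{\beta(n-1)}2\Big\}\cup\Big(\frac{\beta(n-1)}2,\infty\Big).
\]

We ask what becomes of these two results when $R$ is required to be the stationary state covariance of a linear system. The following assumptions are in force throughout. The pair $(A,B)\in\F^{n\times n}\times\F^{n\times m}$ is reachable, $\rank B=m<n$, and $A$ is stable, meaning that its spectrum lies in the open unit disc. We put $k:=n-m$, choose the basis of $\F^n$ so that $B=\left[\begin{smallmatrix}0\\ I_m\end{smallmatrix}\right]$, and let $E:=[I_k\;\;0]$. The state covariances are the non-negative elements of
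\[
\cS:=\ker\cD,\qquad \cD:\bS^n\to\bS^k,\quad \cD(R):=E(R-ARA^*)E^*.
\]
They form a cone $\cS_+$, whose positive definite part is denoted by $\cS_{++}$. The map $\cD$ is onto. We normalize Lebesgue measure $dR$ on $\cS$ so that Lebesgue measure on $\bS^n$ disintegrates as $dR\,dQ$, where $Q$ is the value of $\cD$.

On the dual side, let $G(z):=(I-zA)^{-1}B$, and let $\cP$ be the set of $\Lambda\in\bS^n$ for which the generalized trigonometric polynomial $p(z)=G(z)^*\Lambda G(z)$ is positive definite on the unit circle. The generalized Fej\'er-Riesz theorem of Georgiou and Lindquist \cite[Theorem 1.1]{GL} (see also \cite{FPZ}) assigns to each $\Lambda\in\cP$ a unique pair $(C,\Omega)$, of sizes $m\times n$ and $m\times m$, such that
\begin{equation}\label{eq:FR}
p(z)=G(z)^*C^*\,\Omega\,CG(z)\quad\text{for }|z|=1,
\end{equation}
$CB=I$, $\Omega>0$, and $\det CG(z)\neq0$ for $|z|\le1$. By uniqueness the pair is real when the data are real. Since
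\begin{equation}\label{eq:detCG}
\det CG(z)=\frac{\det(I-z(A-BCA))}{\det(I-zA)},
\end{equation}
the matrix $A-BCA$ is stable.

For a stable matrix $Z$ over $\F$ with eigenvalues $\lambda_i$, let $\Delta(Z)>0$ be the determinant of the Lyapunov map $P\mapsto P-ZPZ^*$ on Hermitian matrices. Explicitly,
\[
\Delta(Z)=\prod_{i,j}(1-\lambda_i\bar\lambda_j)\quad(\F=\mathbb C),\qquad
\Delta(Z)=\prod_{i\le j}(1-\lambda_i\lambda_j)\quad(\F=\mathbb R).
\]
The function that takes the place of $(\det\Omega)^{-s}$ turns out to be
\[
L_s(\Lambda):=\frac{(\det\Omega)^{-s}}{\Delta(A-BCA)},\qquad\Lambda\in\cP.
\]

\begin{theorem}{\bf Generalized Wishart integral:}\label{thm:wishart}
Let $(A,B)$ be as above, let $\Lambda\in\cP$ have the factorization \eqref{eq:FR}, and let $s>\beta(n-1)/2$. Then
\begin{equation}\label{eq:main}
\int_{\cS_{++}}e^{-\tr(\Lambda R)}\,\frac{(\det R)^{s-d_n}}{(\det ERE^*)^{s-d_k}}\,dR=\frac{\Gamma_n(s)}{\Gamma_k(s)}\,L_s(\Lambda).
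\end{equation}
Moreover, if $R$ is random with density proportional to the integrand, then the matrices
\[
\Sigma:=(B^*R^{-1}B)^{-1},\qquad W:=CRC^*-\Sigma
\]
have the following properties:
\begin{itemize}
\item[i)] $\Sigma$ and $W$ are independent,
\item[ii)] $\Sigma$ has density proportional to $e^{-\tr(\Omega\Sigma)}(\det\Sigma)^{s-\beta k/2-d_m}$ on $\Sigma>0$,
\item[iii)] $W$ has the law of $HH^*$, where $H\in\F^{m\times k}$ is Gaussian with density proportional to $e^{-\tr(\Omega HH^*)}$.
\end{itemize}
\end{theorem}

\begin{theorem}{\bf Generalized Gindikin theorem:}\label{thm:gindikin}
Let $(A,B)$ be as above and let $s\in\mathbb R$. There is a positive measure $\rho$ on $\cS_+$ such that
\[
L_s(\Lambda)=\int_{\cS_+}e^{-\tr(\Lambda R)}\,d\rho(R)\quad\text{for all }\Lambda\in\cP
\]
if and only if
\[
s\in\Big\{\frac{\beta(n-m)}2,\frac{\beta(n-m+1)}2,\ldots,\frac{\beta(n-1)}2\Big\}\cup\Big(\frac{\beta(n-1)}2,\infty\Big).
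\]
\end{theorem}

In the excluded case $m=n$ there is no constraint on $R$, we have $A-BCA=0$, and the two statements become those of Wishart and Gindikin. For the setting of the classical Fej\'er-Riesz theorem, take $\F=\mathbb C$, $m=1$ and $A$ the upper shift. Then $R=T_n=[r_{j-i}]$ is Toeplitz, and
\[
p(z)=\sum_{|j|<n}c_jz^j=\Big|g_0\prod_{j=1}^{n-1}(1-\lambda_jz)\Big|^2,\qquad|\lambda_j|<1.
\]
For $s>n-1$, formula \eqref{eq:main} reads
\[
\int_{T_n>0}e^{-\sum c_jr_j}\,\frac{(\det T_n)^{s-n}}{(\det T_{n-1})^{s-n+1}}\,dr_0\,d^2r_1\cdots d^2r_{n-1}
=\frac{\pi^{n-1}\,\Gamma(s-n+1)}{|g_0|^{2s}\prod_{i,j}(1-\lambda_i\bar\lambda_j)}.
\]

\begin{remark}\rm
Integrals of Wishart type are known on homogeneous cones \cite{Gindikin} and on the cones of decomposable graphs \cite{DL,LM}. The weight in \eqref{eq:main} has the ``clique over separator'' form of the densities in \cite{DL}. In the first setting a transitive group reduces the integral to one value of the parameter, and in the second the cliques are integrated out one at a time. Neither method is available here. The cone $\cS_+$ fails to be homogeneous already for real $3\times3$ Toeplitz matrices, and the equation $\cD(R)=0$ identifies two compressions of the \emph{same} matrix $R$, so that the only clique is joined to itself by a loop. This loop is responsible for the factor $\Delta(A-BCA)$. If the factor is omitted and $\rank[B\;\,AB]\ge m+2$, no positive exponent gives the Laplace transform of a positive measure on $\cS_+$ (Proposition~\ref{prop:noDelta}).
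\end{remark}

\section{Motivation and notation}

The question comes from covariance-based spectral estimation. If the system $x_{j+1}=Ax_j+Bu_j$ is driven by a stationary input with spectral measure $\mu$, its state covariance is
\[
R=\int_{[0,2\pi]}G(e^{i\theta})\,d\mu(\theta)\,G(e^{i\theta})^*.
\]
Such a matrix satisfies $R-ARA^*=BX+X^*B^*$ for some $X$, which is the condition $\cD(R)=0$, and every element of $\cS_{++}$ has such a representation \cite{structure,ME}. The set $\cS_{++}$ contains the reachability Gramian, so it spans $\cS$. Hence \eqref{eq:FR} gives
\begin{equation}\label{eq:pairing}
\tr(\Lambda R)=\tr(\Omega\,CRC^*)\quad\text{for all }R\in\cS.
\end{equation}
Also, $\det CG$ has no zeros in the closed disc and equals $1$ at the origin, so
\begin{equation}\label{eq:szego}
\log\det\Omega=\frac1{2\pi}\int_0^{2\pi}\log\det p(e^{i\theta})\,d\theta.
\end{equation}

The matrix $\Sigma=(B^*R^{-1}B)^{-1}$ is the least value of $XRX^*$ subject to $XB=I$. It is the prediction error covariance of the maximum entropy spectrum fitted to $R$ \cite{ME}. The matrix $W$ is the additional error made by using $C$ in place of the minimizer. Thus Theorem~\ref{thm:wishart} gives an exponential family whose samples have exactly the structure of a state covariance, and in which $\Sigma$ and $W$ behave as the residual and regression sums of squares of a Gaussian linear model. For instance, the law of Wilks' ratio $\det\Sigma/\det(CRC^*)$ depends on neither $A$ nor $\Lambda$.

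We shall use the following coordinates. Write $EA=[A_1\;\,B_1]$ with $A_1\in\F^{k\times k}$. The pair $(A_1,B_1)$ is reachable, because a left eigenvector $v^*$ of $A_1$ annihilating $B_1$ would give a left eigenvector $v^*E$ of $A$ annihilating $B$. Put
\[
Z_K:=A_1+B_1K,\qquad \cK:=\{K\in\F^{m\times k}\mid Z_K\text{ is stable}\}.
\]
Every $R\in\bS^n$ with $P:=ERE^*>0$ can be written uniquely as
\begin{equation}\label{eq:coords}
R=\begin{bmatrix}P&PK^*\\ KP&KPK^*+\Sigma\end{bmatrix},
\quad\text{and then}\quad
\cD(R)=P-Z_KPZ_K^*-B_1\Sigma B_1^*.
\end{equation}
Varying $P$ with $K\in\cK$ fixed shows that $\cD$ is onto. We have $R>0$ if and only if $\Sigma>0$, and in that case $\Sigma=(B^*R^{-1}B)^{-1}$.

Since $CB=I$, we may write $C=[-K_0\;\;I]$. Then $A-BCA=\left[\begin{smallmatrix}I\\K_0\end{smallmatrix}\right]EA$ has the same nonzero eigenvalues as $Z_{K_0}$. Therefore $K_0\in\cK$ and
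\begin{equation}\label{eq:K0}
\Delta(A-BCA)=\Delta(Z_{K_0}),\qquad W=(K-K_0)P(K-K_0)^*.
\end{equation}

Let $\cQ$ be the set of $Q\in\bS^k$ such that $Q\ge\epsilon B_1B_1^*$ for some $\epsilon>0$. Since $(Z_K,B_1)$ is reachable for every $K$, Lyapunov's theorem shows that for $Q\in\cQ$ the equation
\begin{equation}\label{eq:lyap}
P=Z_KPZ_K^*+Q
\end{equation}
has a positive definite solution if and only if $K\in\cK$. We denote this solution by $P(K,Q)$. Finally, $\mathbb U_N$ is the group of $O\in\F^{N\times N}$ with $OO^*=I$, and $dO$ is its Haar probability measure.

The closest earlier results concern Toeplitz matrices. For $n=2$, $m=1$ and $\F=\mathbb R$, the ratio $r_1/r_0$ has a density of Poisson-kernel type, related to Leipnik's law \cite{Leipnik}, and the pivotal property of Wilks' ratio goes back to McCullagh \cite{McCullagh}. Approximate laws for scalar autoregressions of higher order are due to Daniels \cite{Daniels}. For block-Toeplitz matrices and \emph{constant} $p$, integrals of this kind factor in the Verblunsky coefficients, as in the theory of random moments \cite{GNRW}; the same coordinates carry the Riemannian Gaussian laws of \cite{Said}. For scalar Toeplitz matrices and integer $2s/\beta$, formula \eqref{eq:main} can also be reached by combining the matrix models of Killip and Nenciu \cite{KN} with the classical identity \eqref{eq:haar} below. Graczyk and Ishi \cite{GI} define Wishart laws on general cones as images of Gaussian measures under quadratic maps, and obtain densities in the homogeneous case. We know of no earlier version of \eqref{eq:main} for multivariable systems and nonconstant $p$, nor of Theorem~\ref{thm:gindikin} for such systems.

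\section{Geometry of Lyapunov maps and volumes of stabilizing gains}

The main step is a lemma about the map $X\mapsto XX^*-ZXX^*Z^*$. It says that translating $ZX$ by a constant matrix does not change the image measure inside the positive definite cone. From it we deduce (Proposition~\ref{prop:gains}) an integration formula on $\cK$.

\subsection{Invariance under translation}

Let $\eta$ be the image of $dP\,dO$, on $\{P\in\bS^k\mid P>0\}\times\mathbb U_k$, under $(P,O)\mapsto X=P^{1/2}O$. This map is a real-analytic diffeomorphism onto the invertible matrices, so $\eta$ has a real-analytic density there.

\begin{lemma}\label{lem:key}
Let $Z,Y\in\F^{k\times k}$ with $Z$ stable. Let $g$ be a smooth function on $\bS^k$ whose support is a compact set of positive definite matrices. Then
\[
\int g\big(XX^*-(ZX+Y)(ZX+Y)^*\big)\,d\eta(X)=\frac1{\Delta(Z)}\int g(Q)\,dQ.
\]
\end{lemma}

\begin{proof}
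Let $\cL(P):=P-ZPZ^*$, and for $\tau\in\mathbb R$ put
\begin{align}
\Phi_\tau(X)&:=XX^*-(ZX+\tau Y)(ZX+\tau Y)^*\notag\\
&\phantom{:}=\cL(XX^*)-\tau(ZXY^*+YX^*Z^*)-\tau^2YY^*,\label{eq:Phi}
\end{align}
and $I(\tau):=\int g(\Phi_\tau(X))\,d\eta(X)$. Since $\cL(P)>0$ implies $P>0$, the substitution $Q=\cL(P)$ gives $I(0)=\Delta(Z)^{-1}\int g$. We show that $I$ is real-analytic on $\mathbb R$ and that all its derivatives vanish at $0$. This gives $I(1)=I(0)$, which is the claim.

We begin with analyticity. With $M_0:=\sum_{j\ge0}Z^{*j}Z^j$ we have
\begin{equation}\label{eq:coercive}
\tr(M_0\Phi_\tau(X))=\tr(XX^*)-2\tau\operatorname{Re}\tr(M_0ZXY^*)-\tau^2\tr(M_0YY^*).
\end{equation}
Hence $X$ stays bounded whenever $\tau Y$ and $\Phi_\tau(X)$ do.

Let $\mathcal U_\tau:=\{X\mid\Phi_\tau(X)>0\}$. Any $X\in\mathcal U_\tau$ is invertible. The matrix $\hat Z:=Z+\tau YX^{-1}$ is stable, because $XX^*-\hat ZXX^*\hat Z^*>0$. The differential $J$ of $\Phi_\tau$ at $X$ is
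\[
J\xi=(M-ZM\hat Z^*)+(M-ZM\hat Z^*)^*,\qquad M:=\xi X^*.
\]
As $Z$ and $\hat Z$ are both stable, $M\mapsto M-ZM\hat Z^*$ is a bijection of $\F^{k\times k}$. Thus $J$ maps onto $\bS^k$.

Consequently the differential equation
\[
\frac{dX}{d\tau}=-J^*(JJ^*)^{-1}\,\partial_\tau\Phi_\tau(X)
\]
has a real-analytic right-hand side on $\{(\tau,X)\mid X\in\mathcal U_\tau\}$. Here $J^*$ is the adjoint for the real trace inner products. The value of $\Phi_\tau(X)$ is constant along solutions. By \eqref{eq:coercive}, a solution therefore stays in a compact subset of the domain on bounded intervals of $\tau$, and so exists for all $\tau$. The flow is a diffeomorphism $\mathcal U_0\to\mathcal U_\tau$, jointly analytic in $(\tau,X)$. Changing variables by it gives
\[
I(\tau)=\int_{\mathcal U_0}g(\Phi_0(X))\,a(\tau,X)\,dX
\]
with $a$ real-analytic on $\mathbb R\times\mathcal U_0$. The function $g\circ\Phi_0$ has compact support in $\mathcal U_0$, so $I$ is real-analytic.

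Now let $r\ge1$. The terms of \eqref{eq:Phi} that contain $\tau$ have degree at most one in $X$. Differentiation under the integral is justified by \eqref{eq:coercive}, and it expresses $I^{(r)}(0)$ as a finite sum of terms
\[
\int(\partial^\alpha g)(\cL(XX^*))\,q_\alpha(X)\,d\eta(X),\qquad|\alpha|\ge1,
\]
where $q_\alpha$ is a polynomial of degree at most $|\alpha|$ in the real coordinates of $X$. The measure $\eta$ and the matrix $XX^*$ are invariant under $X\mapsto XO$, so we may replace $q_\alpha(X)$ by $\int q_\alpha(XO)\,dO$. By the first fundamental theorem of invariant theory \cite{Weyl}, a polynomial invariant under all these substitutions is a polynomial in $XX^*$. Comparing homogeneous parts shows that its degree in $XX^*$ is at most $|\alpha|/2$. After the linear substitution $Q=\cL(P)$, the term becomes
\[
\int_{\bS^k}(\partial^\alpha g)(Q)\,\tilde q_\alpha(Q)\,dQ,\qquad\deg\tilde q_\alpha\le|\alpha|/2<|\alpha|.
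\]
Integration by parts shows that it is zero.
\end{proof}

\subsection{Integration over stabilizing gains}

For $Q\in\cQ$, define a measure on $\cK$ by
\[
d\nu_Q(K):=\frac{(\det P(K,Q))^{\beta m/2}}{\Delta(Z_K)}\,dK.
\]

\begin{prop}\label{prop:gains}
Let $Q\in\cQ$ and $K_0\in\cK$. For every Borel function $f\ge0$ on $\bS^m$,
\begin{equation}\label{eq:gains}
\int_{\cK}f\big((K-K_0)P(K,Q)(K-K_0)^*\big)\,d\nu_Q(K)=\frac1{\Delta(Z_{K_0})}\int_{\F^{m\times k}}f(HH^*)\,dH.
\end{equation}
\end{prop}

\begin{proof}
The right-hand side defines a Radon measure, so it suffices to treat continuous $f\ge0$ with compact support. Denote the left-hand side by $\Psi(Q)$, and put $Z:=Z_{K_0}$.

We first show that $\Psi$ is finite and continuous on each of the compact sets
\[
\cQ_\epsilon:=\{Q\mid\epsilon B_1B_1^*\le Q\le\epsilon^{-1}I\}.
\]
Let $(K_j,Q_j)\in\cK\times\cQ_\epsilon$ be points at which the integrand is nonzero. Put $X_j:=P(K_j,Q_j)^{1/2}$ and $H_j:=(K_j-K_0)X_j$. The $H_j$ are bounded, and \eqref{eq:lyap} reads
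\begin{equation}\label{eq:XH}
X_jX_j^*=(ZX_j+B_1H_j)(ZX_j+B_1H_j)^*+Q_j.
\end{equation}
By \eqref{eq:coercive} the $X_j$ are bounded too. Along a subsequence, $(X_j,H_j,Q_j)$ tends to a solution $(X,H,Q)$ of \eqref{eq:XH}.

If $v^*X=0$, this equation forces $v^*Qv=0$ and $v^*(ZX+B_1H)=0$. Hence $v^*B_1=0$ and $v^*ZX=0$. Repeating the argument gives $v^*Z^iB_1=0$ for all $i$, so $v=0$. Thus $X$ is invertible, and $K_j\to K:=K_0+HX^{-1}$ along the subsequence. The limit $K$ lies in $\cK$, because $XX^*>0$ solves \eqref{eq:lyap}. It follows that for $Q\in\cQ_\epsilon$ the integrand vanishes outside one compact subset of $\cK$. The integrand and the density of $\nu_Q$ are continuous in $(K,Q)$, and our assertion follows.

Next take $g\ge0$ as in Lemma~\ref{lem:key}. For fixed $K\in\cK$, substitute $Q=P-Z_KPZ_K^*$, so that $dQ=\Delta(Z_K)\,dP$. This gives
\[
\int g\Psi\,dQ=\int_{P>0}\int g(P-Z_KPZ_K^*)\,f\big((K-K_0)P(K-K_0)^*\big)(\det P)^{\beta m/2}\,dK\,dP.
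\]
The inner integral may be extended over all of $\F^{m\times k}$, since its first factor vanishes unless $K\in\cK$. For $O\in\mathbb U_k$ put $X=P^{1/2}O$ and substitute $H=(K-K_0)X$. Then $dH=(\det P)^{\beta m/2}dK$ and $Z_KX=ZX+B_1H$. Averaging over $O$, and applying Lemma~\ref{lem:key} with $Y=B_1H$, we obtain
\begin{align*}
\int g\Psi\,dQ&=\int f(HH^*)\int g\big(XX^*-(ZX+B_1H)(ZX+B_1H)^*\big)\,d\eta(X)\,dH\\
&=\frac1{\Delta(Z)}\int f(HH^*)\,dH\int g\,dQ.
\end{align*}
As $g$ is arbitrary and $\Psi$ is continuous on $Q>0$, \eqref{eq:gains} holds for every $Q>0$. For general $Q\in\cQ$, the matrices $Q+\delta I$ with $0\le\delta\le1$ lie in a single $\cQ_\epsilon$, and we let $\delta\to0$.
\end{proof}

The proposition has a direct meaning in control. Consider
\[
\xi_{j+1}=A_1\xi_j+B_1v_j+w_j,\qquad v_j=K\xi_j,\qquad K\in\cK,
\]
where $w_j$ is white noise of covariance $Q>0$. Let $\mathcal J(K)$ be the stationary mean of $x_j^*\Lambda x_j$, where $x_j=\left[\begin{smallmatrix}\xi_j\\ v_j\end{smallmatrix}\right]$.

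\begin{corollary}
For $\Lambda\in\cP$, $Q>0$ and $r>0$,
\[
\nu_Q\{K\in\cK\mid\mathcal J(K)\le\min\mathcal J+r\}=\frac{(\pi r)^{\beta mk/2}}{\Gamma(1+\beta mk/2)}\,L_{\beta k/2}(\Lambda).
\]
\end{corollary}

\begin{proof}
We have $\mathcal J(K)=\tr(\Lambda R_K)$, where $R_K$ has the coordinates $(P(K,Q),K,0)$ in \eqref{eq:coords}. Thus $\cD(R_K)=Q$. Applying \eqref{eq:pairing} to $R_K-R_{K_0}\in\cS$ gives
\[
\mathcal J(K)-\mathcal J(K_0)=\tr\big(\Omega(K-K_0)P(K,Q)(K-K_0)^*\big).
\]
By \eqref{eq:gains}, the required measure is $1/\Delta(Z_{K_0})$ times the volume of the ellipsoid $\tr(\Omega HH^*)\le r$.
\end{proof}

The measure $\nu_Q$ does not depend on the cost. With respect to it, the sublevel sets of every $\mathcal J$ grow exactly as those of a quadratic function, although $\mathcal J$ need not be convex.

\section{Proof of Theorem~\ref{thm:wishart}}

In the coordinates \eqref{eq:coords}, Lebesgue measure on $\bS^n$ is $(\det P)^{\beta m}\,dP\,dK\,d\Sigma$. Where $K\in\cK$, we may replace the variable $P$ by $Q=\cD(R)$, with $dQ=\Delta(Z_K)\,dP$. By the statement accompanying \eqref{eq:lyap}, the cone $\cS_{++}$ is parametrized bijectively by $K\in\cK$ and $\Sigma>0$, with $P=P(K,B_1\Sigma B_1^*)$. Our normalization of $dR$ on $\cS$ therefore gives $dR=(\det P)^{\beta m}\Delta(Z_K)^{-1}dK\,d\Sigma$, that is,
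\[
(\det P)^{-\beta m/2}\,dR=d\nu_{B_1\Sigma B_1^*}(K)\,d\Sigma.
\]
Note that $B_1\Sigma B_1^*\in\cQ$. We apply Proposition~\ref{prop:gains} for each fixed $\Sigma$ and use \eqref{eq:K0}. For every Borel function $h\ge0$ this yields
\begin{equation}\label{eq:push}
\int_{\cS_{++}}h(\Sigma,W)\,\frac{dR}{(\det P)^{\beta m/2}}
=\frac1{\Delta(A-BCA)}\int_{\Sigma>0}\int_{\F^{m\times k}}h(\Sigma,HH^*)\,dH\,d\Sigma.
\end{equation}

Put $t:=s-\beta k/2$. Since $\det R=\det P\det\Sigma$, $s-d_n=t-d_m$ and $d_n-d_k=\beta m/2$, we have
\begin{equation}\label{eq:weight}
\frac{(\det R)^{s-d_n}}{(\det P)^{s-d_k}}=\frac{(\det\Sigma)^{t-d_m}}{(\det P)^{\beta m/2}}.
\end{equation}
By \eqref{eq:pairing}, $\tr(\Lambda R)=\tr(\Omega\Sigma)+\tr(\Omega W)$. So \eqref{eq:push} shows that the image of the measure in \eqref{eq:main} under $R\mapsto(\Sigma,W)$ equals the image of the product measure
\[
\frac1{\Delta(A-BCA)}\;e^{-\tr(\Omega\Sigma)}(\det\Sigma)^{t-d_m}\,d\Sigma\;\;e^{-\tr(\Omega HH^*)}\,dH
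\]
under $(\Sigma,H)\mapsto(\Sigma,HH^*)$. As $t>\beta(m-1)/2$, formula \eqref{eq:classical} and the Gaussian integral give its total mass as
\[
\frac{\Gamma_m(t)(\det\Omega)^{-t}\;\pi^{\beta mk/2}(\det\Omega)^{-\beta k/2}}{\Delta(A-BCA)}.
\]
The definition of $\Gamma_n$ gives
\begin{equation}\label{eq:gamma}
\pi^{\beta mk/2}\,\Gamma_m(t)=\Gamma_n(s)/\Gamma_k(s),
\end{equation}
and \eqref{eq:main} follows. Properties i)--iii) are read off from the product measure. \hfill$\Box$

\medskip

One application concerns the characteristic function
\[
\varphi(\Lambda):=\int_{\cS_+}e^{-\tr(\Lambda R)}\,dR,
\]
whose logarithm is, up to normalization, the universal barrier for the cone of non-negative generalized trigonometric polynomials \cite{Guler}. For scalar Chebyshev systems, Faybusovich \cite{Fay} expressed this function as a Pfaffian. The next result covers matrix-valued polynomials.

\begin{corollary}
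Suppose that $\F=\mathbb C$ or that $m$ is even, so that $q(R):=(\det ERE^*)^{\beta m/2}$ is a polynomial on $\cS$. Then, on $\cP\cap\cS$,
\[
\varphi=\frac{\Gamma_n(d_n)}{\Gamma_k(d_n)}\;q(-\nabla)\,L_{d_n},
\]
where $\nabla$ is the gradient on $\cS$ for the trace inner product. Consequently $(\det\Omega)^{d_n}\varphi$ is a rational function of the real coordinates of $(C,\Omega)$, and $\varphi$ is an algebraic function of $\Lambda$.
\end{corollary}

\begin{proof}
For $s=d_n$ the weight \eqref{eq:weight} is $1/q(R)$. The formula follows by differentiating \eqref{eq:main} under the integral sign.

The space $\cS^\perp$ consists of the matrices $E^*ME-A^*E^*MEA$ with $M\in\bS^k$. These give $p=0$, because $EG(z)=zEAG(z)$. Hence, by \eqref{eq:pairing}, the factorization on $\cP\cap\cS$ is the inverse of the polynomial map $(C,\Omega)\mapsto\Pi_{\cS}(C^*\Omega C)$, where $\Pi_\cS$ is the orthogonal projection. The domain and the target of this map both have dimension $\beta mk+\dim\bS^m$.

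Suppose that its differential annihilates $(\dot C,\dot\Omega)$, where $\dot CB=0$. Then the variation of $p$ is zero. The function $u:=\Omega\,\dot CG\,(CG)^{-1}$ is analytic in the closed disc, vanishes at $0$, and satisfies $u+\dot\Omega+u^*=0$ on the circle. Comparing Fourier coefficients gives $\dot\Omega=0$ and $u=0$, and then $\dot C=0$ by reachability. By the inverse function theorem, the partial derivatives of $(C,\Omega)$ with respect to $\Lambda$ are rational in $(C,\Omega)$. This proves rationality. The graph of $\Lambda\mapsto(C,\Omega)$ is semialgebraic, so $\varphi$ is algebraic.
\end{proof}

The hypothesis cannot simply be dropped. For real $3\times3$ Toeplitz matrices and $\tr(\Lambda R)=r_0+b(r_0+r_2)/2$ with $b>0$, direct integration gives
\[
\varphi=8\int_0^1\frac{\sqrt x\,dx}{(1+bx)^3}=\frac{2\arctan\sqrt b}{b^{3/2}}+\frac{2(b-1)}{b(1+b)^2},
\]
which is not algebraic.

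\section{Proof of Theorem~\ref{thm:gindikin}}

We keep the notation $t=s-\beta k/2$. The condition in the theorem is then $t\in\mathcal W_m$.

We first prove sufficiency. For $s>\beta(n-1)/2$, Theorem~\ref{thm:wishart} provides the measure. By \eqref{eq:weight} and \eqref{eq:gamma} it is
\begin{equation}\label{eq:rhos}
d\rho_s=\frac{(\det\Sigma)^{t-d_m}}{\Gamma_m(t)}\;\frac{dR}{\pi^{\beta mk/2}(\det P)^{\beta m/2}}\quad\text{on }\cS_{++}.
\end{equation}

Now let $s=\beta N/2$ with an integer $N\ge k$. For $U\in\F^{m\times N}$ and $O\in\mathbb U_N$, let $X:=\sum_{j\ge0}A^jBUO^j$. This is the solution of
\begin{equation}\label{eq:traj}
X=AXO+BU.
\end{equation}
Since $EX=EAXO$, the matrix $XX^*$ lies in $\cS_+$. Let $\rho$ be the image of
\[
\pi^{-\beta mN/2}\,|\det(I-A\otimes O)|^{-\beta}\,dU\,dO
\]
under $(U,O)\mapsto XX^*$. Take $\Lambda\in\cP$ and put $Z:=Z_{K_0}$. If $O$ has eigenvalues $z_1,\ldots,z_N$, then by \eqref{eq:detCG} the $\F$-linear map $U\mapsto CX$ has determinant
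\[
\prod_{j=1}^N\det CG(z_j)=\frac{\det(I-Z\otimes O)}{\det(I-A\otimes O)}.
\]
We use \eqref{eq:pairing} and take $CX$ as the variable of a Gaussian integral. This gives
\[
\int e^{-\tr(\Lambda R)}\,d\rho(R)=(\det\Omega)^{-\beta N/2}\int_{\mathbb U_N}|\det(I-Z\otimes O)|^{-\beta}\,dO.
\]
The right-hand side is $L_s(\Lambda)$, by the classical identity
\begin{equation}\label{eq:haar}
\int_{\mathbb U_N}|\det(I-Z\otimes O)|^{-\beta}\,dO=\frac1{\Delta(Z)},\qquad N\ge k.
\end{equation}

We recall the derivation of \eqref{eq:haar} from \cite[I.4, I.5 and VII.3]{Mac}. Cauchy's identity expands $\det(I-Z\otimes O)^{-1}$ as the uniformly convergent sum $\sum_\kappa\mathsf s_\kappa(Z)\mathsf s_\kappa(O)$ of products of Schur functions, over partitions with at most $k$ parts. On the unitary group the $\mathsf s_\kappa(O)$ are orthonormal, and $\sum_\kappa|\mathsf s_\kappa(Z)|^2=\prod_{i,j}(1-\lambda_i\bar\lambda_j)^{-1}$. On the orthogonal group $\det(I-Z\otimes O)$ is positive, and the mean of $\mathsf s_\kappa(O)$ is $1$ if all parts of $\kappa$ are even and $0$ otherwise. By Littlewood's identity, the sum of $\mathsf s_\kappa(Z)$ over these even partitions is $\prod_{i\le j}(1-\lambda_i\lambda_j)^{-1}$. This completes the proof of sufficiency.

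For necessity we use Gindikin's theorem in the following form \cite[Sections VII.2 and VII.3]{FK}. The measures
\[
\mathcal R_t:=\Gamma_m(t)^{-1}(\det\Sigma)^{t-d_m}\,d\Sigma\quad\text{on }\Sigma>0,\qquad t>\beta(m-1)/2,
\]
extend to an entire family of homogeneous tempered distributions on $\bS^m$, and $\mathcal R_t$ is a positive measure if and only if $t\in\mathcal W_m$. We shall continue $\rho_s$ analytically in $s$ and compare it with $\mathcal R_t$ near a suitable boundary point of $\cS_+$.

For $\Lambda$ in the tube $\cP+i\bS^n$, the matrix $p=G^*\Lambda G$ has positive definite Hermitian part on the circle. Hence, with the principal logarithm,
\[
\ell(\Lambda):=\frac1{2\pi}\int_0^{2\pi}\tr\log p(e^{i\theta})\,d\theta
\]
is holomorphic in the tube. By \eqref{eq:szego} it extends $\log\det\Omega$. Fix $s_0>\beta(n-1)/2$. The function $L_{s_0}$ extends holomorphically to the tube as the Laplace transform of $\rho_{s_0}$. We may therefore extend every $L_s$, for $s\in\mathbb C$, by
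\[
L_s:=e^{(s_0-s)\ell}\,L_{s_0}.
\]

Fix $\Lambda_0\in\cP$ and let $\Lambda=\Lambda_0+i\Xi$ with $\Xi\in\cS$. Then $|L_{s_0}(\Lambda)|\le L_{s_0}(\Lambda_0)$. The eigenvalues of $p$ have real parts bounded below by a positive constant, and moduli at most a constant times $1+\|\Xi\|$. So $|\ell(\Lambda)|\le m\log(1+\|\Xi\|)+\text{const}$, and $L_s(\Lambda_0+i\Xi)$ grows at most polynomially in $\Xi$, locally uniformly in $s$. These functions of $\Xi$ are thus the Fourier transforms of an entire family $T_s$ of tempered distributions on $\cS$. If $L_s$ is the Laplace transform on $\cP$ of a positive measure $\rho$, the equality persists in the tube, and
\begin{equation}\label{eq:Ts}
T_s=e^{-\tr(\Lambda_0R)}\rho.
\end{equation}

Next we choose the boundary point. By pole placement \cite{Sontag} there is a $K\in\F^{m\times k}$ for which $Z_K$ has characteristic polynomial $z^k-1$. Then $Z_K^k=I$, so $P:=\sum_{j=0}^{k-1}Z_K^jZ_K^{*j}>0$ satisfies $P=Z_KPZ_K^*$. The point $R_0$ with coordinates $(P,K,0)$ in \eqref{eq:coords} belongs to $\cS$.

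At $R_0$, the differential of $\cD$ with respect to $(P,K)$ alone is onto. Indeed, if $M\in\bS^k$ is orthogonal to its range, then
\[
M=Z_K^*MZ_K,\qquad PZ_K^*MB_1=0.
\]
Since $P$ and $Z_K$ are invertible, $MB_1=0$ and $MZ_K^jB_1=(Z_K^*)^{-j}MB_1=0$ for all $j$. Reachability gives $M=0$. Any variation of $\Sigma$ can therefore be compensated by a variation of $(P,K)$. In other words, $R\mapsto\Sigma$ is a submersion of $\cS$ at $R_0$. We complete it to a chart $(\Sigma,y)$, which maps a neighborhood of $R_0$ in $\cS$ onto a product $V_1\times V_2$ of open sets with $0\in V_1$.

By \eqref{eq:rhos} and \eqref{eq:Ts}, for $s>\beta(n-1)/2$ the measure $T_s$ is given in this chart by $w(\Sigma,y)\,\mathcal R_t(d\Sigma)\,dy$. Here $w$ is smooth, positive and independent of $s$. Choose $\psi\in C_c^\infty(V_2)$ with $\psi\ge0$ and $\int\psi=1$. For every $\phi\in C_c^\infty(V_1)$,
\[
\big\langle T_s,\ \phi(\Sigma)\psi(y)/w(\Sigma,y)\big\rangle=\langle\mathcal R_{s-\beta k/2},\phi\rangle.
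\]
Both sides are entire in $s$, so the equality holds for all $s$. If $L_s$ is the Laplace transform of a positive measure, then $T_s\ge0$ by \eqref{eq:Ts}. Hence $\mathcal R_t\ge0$ on $V_1$, and by homogeneity $\mathcal R_t\ge0$ on all of $\bS^m$. Gindikin's theorem now gives $t\in\mathcal W_m$. \hfill$\Box$

\begin{remark}\rm
For $s=\beta N/2$ with $N\ge n$, the two measures constructed above coincide, by uniqueness of the Laplace transform. This gives a way to sample the law in Theorem~\ref{thm:wishart}. Draw $O$ with density $\Delta(Z)|\det(I-Z\otimes O)|^{-\beta}$, where $Z=Z_{K_0}$. Independently draw $V\in\F^{m\times N}$ with density proportional to $e^{-\tr(\Omega VV^*)}$. Solve
\[
X=(A-BCA)XO+BV,
\]
which is \eqref{eq:traj} with $V=CX$, and put $R=XX^*$. If $O$ were the cyclic shift, $X$ would be a periodic trajectory of the autoregressive model. Our law replaces that shift by a random isometry, so it differs from the law of the sample covariance of an ordinary time series.
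\end{remark}

We close by showing that the factor $\Delta(A-BCA)$ is needed in the multivariable case.

\begin{prop}\label{prop:noDelta}
Suppose that $\rank[B\;\,AB]\ge m+2$. Then for no $s>0$ is $\Lambda\mapsto(\det\Omega)^{-s}$ the Laplace transform on $\cP$ of a positive measure on $\cS_+$.
\end{prop}

\begin{proof}
By Brunovsk\'y's theorem \cite{Sontag}, a feedback $A\mapsto A+BF$ and changes of state and input bases turn the system into $m$ shift registers of lengths $n_1\ge\cdots\ge n_m\ge1$. The hypothesis says that $n_2\ge2$. Thus $G(z)=TG_0(z)D(z)$, where $T$ is constant and invertible, $G_0$ is block diagonal with columns $(1,z,\ldots,z^{n_j-1})$, and $D(z)$ is a constant invertible matrix times $I-zFG(z)$. Since $A+BF$ is nilpotent, $\det(I-zFG(z))=1/\det(I-zA)$. So $D$ is invertible on the circle.

Let $v_1,v_2,v_3\in\mathbb R^2$ be unit vectors with pairwise inner products $-1/2$, and let $\epsilon>0$. The form of $G_0$ shows that there are $\Lambda\in\cP$ and $\Lambda_1,\Lambda_2,\Lambda_3\ge0$ such that, on the circle,
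\[
G^*\Lambda G=D^*\big((|1-z|^2+\epsilon^2)I_2\oplus I_{m-2}\big)D,\qquad
G^*\Lambda_jG=D^*\big(\epsilon^2v_jv_j^*\oplus0\big)D.
\]
By \eqref{eq:szego}, the value of $(\det\Omega)^{-s}$ at $\Lambda+\sum x_j\Lambda_j$ is a positive constant times $e^{-s\Theta(x)}$, where
\[
\Theta(x):=\frac1{2\pi}\int_0^{2\pi}\log\det\Big(I_2+a_\epsilon(\theta)\sum_jx_jv_jv_j^*\Big)d\theta,\qquad
a_\epsilon(\theta):=\frac{\epsilon^2}{|1-e^{i\theta}|^2+\epsilon^2}.
\]
If a representing measure existed, $-\partial_1\partial_2\partial_3e^{-s\Theta}$ would be non-negative at $x=0$, because $\tr(\Lambda_jR)\ge0$ on $\cS_+$.

As $\epsilon\to0$, the integrals of $a_\epsilon$, $a_\epsilon^2$ and $a_\epsilon^3$ each lie between two positive multiples of $\epsilon$. Hence the first and second derivatives of $\Theta$ at $0$ are $O(\epsilon)$. The cubic term of the logarithm gives
\[
\partial_1\partial_2\partial_3\Theta(0)=2(v_1^*v_2)(v_2^*v_3)(v_3^*v_1)\,\frac1{2\pi}\int_0^{2\pi}a_\epsilon^3\,d\theta=-\frac1{8\pi}\int_0^{2\pi}a_\epsilon^3\,d\theta.
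\]
Therefore
\[
-\partial_1\partial_2\partial_3e^{-s\Theta}\big|_{x=0}=-\frac s{8\pi}\int_0^{2\pi}a_\epsilon^3\,d\theta+O(\epsilon^2),
\]
which is negative for small $\epsilon$. This is a contradiction.
\end{proof}

\end{document}
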